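# Boolean SOS refutation is automatizable with slack $d/2$, but not with slack $d/2-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d$ be even, and say that degree-$d$ Sum-of-Squares (SOS) refutes the claim that an $n$-vertex graph has an independent set of size at least $A$. That refutation may be too long to write down. By how many vertices must we raise $A$ before some refutation can be found in time $n^{O(d)}$?

The answer is exactly $d/2$. For $A+d/2$, a refutation of degree $2d$ can always be found in that time. For $A+d/2-1$ and each fixed $d$, there are graphs on which every refutation, of any degree, takes $2^{\Omega(n^{1/6})}$ bits when written in monomials.

The algorithm works for all polynomial inequalities of degree at most $d$ over $\{0,1\}^n$. It returns either a degree-$2d$ refutation, or a degree-$d$ pseudoexpectation that *exactly* satisfies a loosened system. Each inequality is loosened by $d/2$ times a one-sided, per-variable norm of its coefficients. Packing constraints are not loosened at all.

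## 1 Introduction

Take a graph $([n],E)$, and say you would like a proof that it has no independent set of size $A$. In other words, you want to refute

$$x_i^2=x_i\ \ \forall i,\qquad x_ix_j=0\ \ \forall\{i,j\}\in E,\qquad x_1+\dots+x_n-A\ge 0. \tag{IS$_A$}$$

More generally, a *Boolean system* consists of the equations $x_i^2=x_i$, some equations $x_F=0$ (where $x_F=\prod_{i\in F}x_i$), and some inequalities $q_1,\dots,q_m\ge0$. Write $\equiv$ for equality modulo the equations. Polynomials $g=\sum_T g_Tx_T$ are always kept multilinear, and $\|g\|_1,\|g\|_2$ are norms of the coefficient vector. Throughout,

$$d\ge2\text{ is even},\qquad k=d/2-1.$$

The input constraints are nonconstant, with degree at most $d$ and integer coefficients. Let $N$ be $(n+1)^d$ plus their bit length.

A *degree-$d$ refutation* is an identity

$$-1\equiv u_0+u_1q_1+\dots+u_mq_m. \tag{1}$$

Here each $u_j$ is a sum of terms $c\,g^2$ with $c\ge0$ and $2\deg g+\deg q_j\le d$, taking $q_0=1$. The *size* of a rational refutation is the number of bits needed to list the $c$'s and, monomial by monomial, the $g$'s.

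A *degree-$d$ pseudoexpectation* is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $d$ that respects $\equiv$, has $\tilde{\mathbf E}[1]=1$, and is nonnegative on every possible right-hand side of (1).

Exactly one of these two objects exists. Clearly they can't both. If there is no refutation, some nonzero functional is nonnegative on the convex cone of right-hand sides. It is positive at $1$, and so can be normalized, because

$$2(1\pm x_Vx_W)\equiv(x_V\pm x_W)^2+(1-x_V)^2+(1-x_W)^2. \tag{2}$$

*Finding* either object is another matter. O'Donnell [10] pointed out that low-degree SOS proofs can need exponentially many bits. He checked that approximate proofs can be found when Booleanness is the only constraint. He also noted two loose ends. First, refutations bring in the objective as a further constraint, so they are not covered. Second, the Ellipsoid Algorithm gives only an almost-feasible pseudoexpectation, and repairing it tends to need a separate argument for each problem.

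Raghavendra and Weitz [14] then gave a Boolean example with huge coefficients, and Hakoniemi [7] gave an unsatisfiable one that needs exponential size in every degree. On the positive side, the criteria of [14] and of Gribling, Polak and Slot [4] need a well-behaved set of genuine solutions. The criterion of [14] handles direct certification of upper bounds for Independent Set, but it does not apply to refutations. Bortolotti, Mastrolilli and Vargas [1] single out refutations as a main open problem and settle the case of bounded-width CSPs. Other structured classes are treated in [9, 12]. I know of no earlier guarantee for refuting (IS$_A$) on general graphs beyond degree 2.

In optimization, we would usually accept a slightly weaker bound. This suggests the following.

**Question.** What is the least *slack* $\sigma$ such that, whenever (IS$_A$) has a degree-$d$ refutation, an SOS refutation of (IS$_{A+\sigma}$) can be found in time $n^{O(d)}$?

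The threshold is exactly $k$. Section 2 shows that slack $k$ is not enough, for any algorithm and any output degree (Theorem 3). Section 4 shows that slack $k+\delta$ is enough, with output degree $2d$ and running time $\mathrm{poly}(N,\log\frac1\delta)$ (Theorem 6). So the best integer slack is $d/2$.

The positive result holds for every Boolean system, with the slack for $q\ge0$ measured in units of

$$\lambda(q)=\max_i\sum_{U\ni i}\max(q_U,0).$$

This bounds how far $q$ can drop when one variable is switched off. It is $1$ for the size constraint in (IS$_A$). It is $0$ for every *packing constraint* $b-\sum_U a_Ux_U\ge0$ with all $a_U\ge0$. When the algorithm does not find a refutation, it returns an exactly feasible pseudoexpectation for the loosened system, so it deals with both loose ends.

## 2 Refutable, but not in few bits

Fix a large integer $D$, and put $K=20D$, $\ell=D^2$ and $L=20K^2$. I'll start from the repeated-squaring system of [14, 7]. It has blocks $i=0,\dots,\ell$ of Boolean variables $s_{i,1},\dots,s_{i,2K}$. With $y_i=\sum_j s_{i,j}-K$, its equations are

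$$2y_0-1=0,\qquad y_{i+1}-y_i^2=0\quad(0\le i<\ell),\qquad y_\ell=0. \tag{3}$$

The first job is to express (3) using only constraints of the form "exactly one of these variables is 1".

For each pair $s\ne s'$ in a block, add variables $z_{11},z_{10},z_{01},z_{00}$, intended to indicate the value of $(s,s')$. Add a variable $o$, intended to be $1$. Give each variable $v$ so far a companion $\bar v$, intended to be $1-v$, and set $\bar{\bar v}=v$. Call all these variables *literals*. Impose

$$\begin{gathered}o=1,\qquad v+\bar v=1,\qquad z_{11}+z_{10}+z_{01}+z_{00}=1,\\ z_{11}+z_{10}+\bar s=1,\qquad z_{11}+z_{01}+\bar s'=1.\end{gathered} \tag{4}$$

Now take one equation of (3). Multilinearize it, replace each $ss'$ by its $z_{11}$, and replace each $-v$ by $\bar v-1$. The left side becomes a sum of at most $8K^2$ literals, with repeats, plus an integer of magnitude at most $8K^2$. After padding with copies of $o$ and $\bar o$, it reads $\alpha_1+\dots+\alpha_{2L}-L$ for some literals $\alpha_a$. Add fresh variables $\pi_{ab}$ for this equation, describing a bijection between the true $\alpha_a$'s and $[L]$:

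$$\bar\alpha_a+\sum_{b\in[L]}\pi_{ab}=1\quad(a\in[2L]),\qquad \sum_{a\in[2L]}\pi_{ab}=1\quad(b\in[L]). \tag{5}$$

Let $\mathcal C$ be the collection of all constraints (4) and (5), each viewed as a set of variables.

Next, form a conflict graph $G_0$ in the manner of [2]. For each $C\in\mathcal C$ and $v\in C$ it has two *twin* vertices, $(C,v,1)$ and $(C,v,2)$. Two vertices are adjacent if they have the same $C$, or if their variables are distinct and lie in a common constraint. Thus $G_0$ has $O(D^6)$ vertices, partitioned into $|\mathcal C|$ cliques. Define

$$x_{C,v}=x_{C,v,1}+x_{C,v,2},\qquad f_C=1-\sum_{v\in C}x_{C,v}.$$

The polynomial $f_C$ indicates that clique $C$ is missed, and $f_C^2\equiv f_C$.

▶ **Lemma 1.** *No degree-2 pseudoexpectation for the Boolean and edge equations of $G_0$ has $\tilde{\mathbf E}[f_C]=0$ for all $C$.*

**Proof.** Suppose one does. View linear polynomials as vectors with $\langle g,h\rangle=\tilde{\mathbf E}[gh]$, modulo vectors of length zero. Since $\langle f_C,f_C\rangle=0$, we have $\sum_{v\in C}x_{C,v}=1$ as vectors. If $v\in C\cap C'$, the edges give

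$$\langle x_{C,v},x_{C,v}\rangle=\langle x_{C,v},1\rangle=\sum_{v'\in C'}\langle x_{C,v},x_{C',v'}\rangle=\langle x_{C,v},x_{C',v}\rangle.$$

The same holds with $C$ and $C'$ exchanged, so $x_{C,v}$ and $x_{C',v}$ are the same vector. Call it $v$.

These vectors satisfy (4) and (5), and distinct variables in a common constraint are orthogonal. Hence

$$\langle s,s\rangle=\langle s,1\rangle,\qquad \langle s,s'\rangle=\langle z_{11}+z_{10},\,z_{11}+z_{01}\rangle=\langle z_{11},1\rangle.$$

Summing (5) over rows and over columns gives $\sum_a\alpha_a=L$. Taking inner products with $1$, we get

$$\langle y_0,1\rangle=\tfrac12,\qquad \langle y_{i+1},1\rangle=\langle y_i,y_i\rangle\ge\langle y_i,1\rangle^2,\qquad\langle y_\ell,1\rangle=0.$$

These are contradictory. ◀

### 2.1 Almost feasible, even in high degree

The contradiction above is doubly exponentially small, and raising the degree to $2D$ does not help. I'll use two known facts.

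**Knapsack** (Grigoriev [5]; see also [8]). For $0<t\le\frac12$, consider the functional

$$s_T\mapsto\binom{K+t}{|T|}\Big/\binom{2K}{|T|}$$

on multilinear polynomials in $2K$ Boolean variables. It is nonnegative on squares of polynomials of degree at most $K/2$.

As in [14, 7], let $\mathbf E_0$ be the product of these functionals, with $t_i=2^{-2^i}$ on block $i$. Define the *block degree* of a polynomial to be its largest degree in any one block. Tensor products of PSD matrices are PSD, so $\mathbf E_0[h^2]\ge0$ when $h$ has block degree at most $K/2$. For $h$ of block degree at most $K$, a direct check on monomials gives

$$\mathbf E_0[y_ih]=t_i\,\mathbf E_0[h],\qquad |\mathbf E_0[h]|\le\|h\|_1. \tag{6}$$

**The slice.** Let $f(\alpha_1,\dots,\alpha_{2L})$ be multilinear of degree at most $r\le L$, and suppose it vanishes at all Boolean points with $\sum_a\alpha_a=L$. Then, modulo Booleanness, $f=(\sum_a\alpha_a-L)h$ for a unique multilinear $h$ of degree less than $r$.

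This follows from Gottlieb's theorem [3]: for $a\le b\le L$, the inclusion matrix of $a$-subsets against $b$-subsets of $[2L]$ has rank $\binom{2L}{a}$. The case $b=a+1$ shows that $h\mapsto(\sum_a\alpha_a-L)h$ is injective. The case $(a,b)=(r,L)$ shows that the space of such $f$ has dimension at most $\sum_{a<r}\binom{2L}{a}$, so the map is onto.

▶ **Lemma 2.** *There is a linear functional $\Lambda$ on polynomials in the variables of $\mathcal C$, with $\Lambda(1)=1$, such that the following hold for some $\zeta\le 2^{D^{O(D)}}t_\ell$.*

1. *$\Lambda$ vanishes on all multiples of $v^2-v$, and on all multiples of $vv'$ for distinct $v,v'$ in a common constraint.*
2. *$\big|\Lambda\big(g^2(\sum_{v\in C}v-1)\big)\big|\le\zeta\|g\|_1^2$ whenever $C\in\mathcal C$ and $\deg g\le D$.*
3. *$\Lambda(g^2)\ge-\zeta\|g\|_1^2$ whenever $\deg g\le D$.*

**Proof.** For $P\subseteq[2L]\times[L]$, put

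$$\varphi(P)=\frac{\prod_{(a,b)\in P}\alpha_a}{L(L-1)\cdots(L-|P|+1)}$$

if $P$ is a matching, and $\varphi(P)=0$ otherwise. When $\alpha$ lies on the slice, this is the probability that a uniformly random bijection between its support and $[L]$ contains $P$.

To evaluate $\Lambda$ on a polynomial, first multilinearize it. In each monomial, replace the part $\pi_P$ belonging to each equation by that equation's $\varphi(P)$. Then replace each literal by its intended value, a polynomial in $s$ of degree at most 2 and 1-norm at most 4. Finally, apply $\mathbf E_0$.

*Property 1.* Intended values are Boolean and satisfy (4). Two $\pi$'s in one row or column do not form a matching. A multiple of $\bar\alpha_a\pi_{ab}$ acquires the factor $(1-\alpha_a)\alpha_a$.

*Property 2.* The constraints (4) vanish under the intended values. For (5), we need only consider matchings $P$ with $|P|\le2D$. A row constraint times $\pi_P$ is sent to $0$, whether or not $P$ covers the row. So is a column constraint times $\pi_P$, if $P$ covers the column. If it does not, the product is sent to

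$$\varphi(P)\cdot\frac{\sum_a\alpha_a-L}{L-|P|}.$$

So we always get a left side of (3) times a polynomial of degree at most $4D$. By (6) and $t_{i+1}=t_i^2$, the functional $\mathbf E_0$ kills this for every equation but the last. The last contributes at most $2^{O(D)}t_\ell\|g\|_1^2$ in magnitude.

*Property 3.* For the moment, treat the $\alpha_a$ as formal Boolean variables. Let $Y(\alpha)$ be the matrix with entries $\varphi(P\cup P')$, indexed by sets of size at most $D$. On the slice it is a genuine moment matrix, so it has a unique PSD square root $R(\alpha)$.

The key point is that $R$ has low degree. Permuting $[2L]$ acts compatibly on $\alpha$ and on the indices of $Y$. By uniqueness, the same is true for $R$. Suppose two points of the slice agree on the rows touched by $P\cup P'$. Then some permutation fixing those rows carries one point to the other, so $R[P,P']$ takes the same value at both.

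Hence $R[P,P']$ is a function of those at most $2D$ coordinates, and we identify it with its multilinear polynomial in them. Its values lie in $[-1,1]$, since the diagonal entries of $R^2=Y$ are at most 1. (Using symmetry to get low-degree squares is in the spirit of [8, 11].)

The entries of $Y-R^2$ have degree at most $3D$ and vanish on the slice. Therefore, modulo Booleanness,

$$Y=R^2+\Big(\sum_a\alpha_a-L\Big)H, \tag{7}$$

where the entries of $H$ have degree less than $3D$. Each entry is the unique solution of a linear system with an integer matrix. The dimensions, matrix entries and right-hand side of that system are all bounded by $D^{O(D)}$. By Cramer's rule, each entry of $H$ has 1-norm at most $2^{D^{O(D)}}$.

Now index the equations of (3) by $e$. Substitute the intended values, and write $g=\sum_{\mathbf P}g_{\mathbf P}(s)\,\pi_{\mathbf P}$ with $\mathbf P=(P_e)_e$. Then

$$\Lambda(g^2)=\mathbf E_0\Big[\sum_{\mathbf P,\mathbf P'}g_{\mathbf P}\,g_{\mathbf P'}\prod_e Y_e[P_e,P'_e]\Big].$$

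Replace $Y_e$ by $R_e^2$ one equation at a time, starting with $y_\ell=0$. Each block occurs in only two equations. So by (7), each replacement changes the bracket by a left side of (3) times a polynomial of block degree at most $4D+2\cdot6D<K$. By (6), the first replacement changes the value by at most $2^{D^{O(D)}}t_\ell\|g\|_1^2$, and the others do not change it.

What remains is

$$\mathbf E_0\Big[\sum_{\mathbf P''}\Big(\sum_{\mathbf P}g_{\mathbf P}\prod_eR_e[P_e,P''_e]\Big)^2\Big].$$

The polynomials being squared have block degree at most $2D+2\cdot4D=K/2$, so this is nonnegative. ◀

### 2.2 Even with $k$ vertices to spare

Let $G$ consist of $k+1$ disjoint copies of $G_0$, and put $A=(k+1)|\mathcal C|-k$. The size constraint of (IS$_A$) now says $k-\sum_Cf_C\ge0$, where $C$ ranges over the cliques of all the copies.

First, I claim that (IS$_A$) has a degree-$d$ refutation. Otherwise it has a degree-$d$ pseudoexpectation $\tilde{\mathbf E}$. For a set $J$ of cliques, write $f_J=\prod_{C\in J}f_C$. Since $f_J\equiv f_J^2$, we have $\tilde{\mathbf E}[f_J]\ge0$ whenever $|J|\le k+1$.

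Choose $J$ maximal subject to $|J|\le k$ and $\tilde{\mathbf E}[f_J]>0$. The empty set qualifies, so such a $J$ exists. Then $\tilde{\mathbf E}[f_Jf_C]=0$ for every $C\notin J$. If $|J|<k$, this is by maximality. If $|J|=k$, it is because

$$0\le\tilde{\mathbf E}\Big[f_J^2\Big(k-\sum_Cf_C\Big)\Big]=-\sum_{C\notin J}\tilde{\mathbf E}[f_Jf_C].$$

Now $h\mapsto\tilde{\mathbf E}[f_J^2h]/\tilde{\mathbf E}[f_J]$ is a degree-2 pseudoexpectation for the Boolean and edge equations. Some copy of $G_0$ contains no clique of $J$, and on that copy we contradict Lemma 1.

Next, suppose (IS$_{A+k}$) has a refutation, of any degree, of size less than $2^D$. Apply the usual random restriction: independently in each pair of twins, set a random one to $0$. A monomial of degree greater than $D$ survives with probability less than $2^{-D}$. So some outcome leaves every squared polynomial with degree at most $D$.

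Fix such an outcome. In all the copies, replace each remaining vertex variable by its variable $v$ of $\mathcal C$. The size constraint becomes

$$(k+1)\sum_{C\in\mathcal C}\Big(\sum_{v\in C}v-1\Big)\ge0.$$

Property 1 lets us apply $\Lambda$ to both sides of (1). The sum of $c\|g\|_1^2$ over all terms is at most $2^{O(2^D)}$, so properties 2 and 3 give

$$1\le(k+1)\,|\mathcal C|\cdot2^{O(2^D)}\cdot2^{D^{O(D)}}\cdot2^{-2^{D^2}}.$$

This is false for large $D$. Since $G$ has $O(dD^6)$ vertices, we have proved:

▶ **Theorem 3.** *Fix an even $d\ge2$. For infinitely many $n$, there are an $n$-vertex graph and an integer $A$ such that (IS$_A$) has a degree-$d$ refutation, while every refutation of (IS$_{A+d/2-1}$), of any degree, has size $2^{\Omega(n^{1/6})}$ in the monomial representation.*

## 3 Discussion

Here is the intuition for why the example stops at $k$. A degree-$d$ proof can condition on $k$ missed cliques and still use the size constraint. At that point a budget of $k$ is used up, and a doubly exponentially small contradiction becomes visible. A budget of $k+\delta$ cannot be used up in this way.

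To get an algorithm, we need to spend that budget on repairing an almost-feasible pseudoexpectation. The customary repair mixes in a little of the uniform distribution, as in the smoothing arguments of Raghavendra and Steurer [13]. Here the uniform distribution violates the constraints, and there may be no genuine solutions to use instead.

So I'll mix the pseudoexpectation with copies of *itself* in which a few variables are switched off. This gives each monomial a safety margin proportional to its own moment. Very rare monomials get too little margin, and their moments will be set to zero.

That last step is the main reason for doubling the degree. In degree $d$, Cauchy–Schwarz bounds a moment only by the square root of a rare moment, which leads back to repeated squaring. In degree $2d$, the bound is linear.

## 4 Automatizing SOS refutations with a little more slack

Begin with what the Ellipsoid Algorithm gives. An *$\epsilon$-pseudoexpectation* is defined like a pseudoexpectation, except that for $j\ge1$ we only require

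$$\tilde{\mathbf E}[g^2q_j]\ge-\epsilon\|g\|_2^2.$$

It must still be exactly nonnegative on squares. The next lemma is routine and follows [10, Section 4].

▶ **Lemma 4.** *Given a Boolean system with no equations $x_F=0$, and $0<\epsilon<1$, one can find either a rational degree-$d$ refutation or a rational degree-$d$ $\epsilon$-pseudoexpectation, in time $\mathrm{poly}(N,\log\frac1\epsilon)$.*

**Proof.** Represent each $u_j$ by a PSD Gram matrix. The moment matrix of the uniform distribution is rational and positive definite, with least eigenvalue at least $2^{-\mathrm{poly}(N)}$.

Suppose first that in some refutation, the Gram matrices of $u_1,\dots,u_m$ have total trace at most $2/\epsilon$. Averaging (1) over the cube bounds the trace for $u_0$ by $2^{\mathrm{poly}(N)}/\epsilon$. Consider all tuples of PSD Gram matrices within twice these bounds for which

$$f=1+u_0+\sum_{j\ge1}u_jq_j\quad\text{satisfies}\quad\|f\|_1\le\tfrac12.$$

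Adding small multiples of the identity shows that this convex set contains a ball of radius $2^{-\mathrm{poly}(N)}$. Any rational point in it gives a refutation. Indeed, $\frac12-f$ is a sum of squares by (2), and

$$-\tfrac12\equiv u_0+(\tfrac12-f)+\sum_{j\ge1}u_jq_j.$$

Suppose instead that there is no such refutation. Then the polynomials $-1-\sum_{j\ge1}u_jq_j$ with total trace at most $2/\epsilon$ form a convex set disjoint from the cone of degree-$d$ sums of squares. A separating functional, normalized using (2), is an $\frac\epsilon2$-pseudoexpectation. Mixing in an $\epsilon\,2^{-\mathrm{poly}(N)}$ fraction of the uniform distribution shows that the set of $\epsilon$-pseudoexpectations contains a ball of radius $\epsilon\,2^{-\mathrm{poly}(N)}$. By (2), all their moments lie in $[-1,1]$.

Both convex sets have polynomial-time separation oracles, via $LDL^\top$ decomposition. Run the Ellipsoid Algorithm [6] on both. At least one run succeeds. ◀

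Write $g^S$ for $g$ with the variables in $S$ set to $0$. Let $M\le N$ be the number of subsets of $[n]$ of size at most $d$. The classical invertibility of the disjointness matrix lets us recover each term of $g$ from a few of these restrictions.

▶ **Lemma 5.** *Let $\deg g\le r\le d$, and let $B$ be a PSD quadratic form on the span of the monomials of $g$. Then for every $T$,*

$$B(g_Tx_T)\le M^3\sum_{|S|\le r}B(g^S).$$

**Proof.** We have $g^S=\sum_T\mathbf 1[S\cap T=\emptyset]\,g_Tx_T$, and

$$\mathbf 1[S\cap T=\emptyset]=\sum_V\mathbf 1[V\subseteq S]\,(-1)^{|V|}\,\mathbf 1[V\subseteq T]. \tag{8}$$

On sets of size at most $r$, Möbius inversion shows that the inclusion matrix has an inverse with entries in $\{0,\pm1\}$. So the matrix (8) has an inverse with entries of magnitude at most $M$. Thus $g_Tx_T=\sum_{|S|\le r}c_Sg^S$ with $\sum_Sc_S^2\le M^3$. Now apply Cauchy–Schwarz. ◀

### 4.1 The repair

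▶ **Theorem 6.** *There is an algorithm that, given a Boolean system, an even $d$, and a positive integer $1/\delta$, runs in time $\mathrm{poly}(N,\log\frac1\delta)$ and outputs one of the following:*

- *a rational degree-$2d$ refutation of the system;*
- *a rational degree-$d$ pseudoexpectation for the loosened system, which has the same equations and the inequalities $\hat q_j=q_j+(k+\delta)\lambda(q_j)\ge0$.*

*In particular, it outputs a refutation whenever the loosened system has a degree-$d$ refutation.*

**Proof.** Replace each equation $x_F=0$ by the packing constraint $-x_F\ge0$. A refutation of this system also refutes the original one. Let $Q\ge1$ be an integer upper bound, of polynomial bit length, on all the $\|\hat q_j\|_1$. Set

$$\eta=\frac{\delta}{2M^6},\qquad\Gamma=\frac{4QM^7}{\eta},\qquad\epsilon=\Gamma^{-M-1}.$$

Then $\log\frac1\epsilon\le\mathrm{poly}(N,\log\frac1\delta)$. Run Lemma 4 in degree $2d$. If it finds a refutation, we're done. Otherwise we have a degree-$2d$ $\epsilon$-pseudoexpectation $\tilde{\mathbf E}$.

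**Rare and common sets.** For $|U|\le d$, let $p_U=\tilde{\mathbf E}[x_U]$. If $T\subseteq U$, then $x_U$ and $x_T-x_U$ are their own squares, so

$$0\le p_U\le p_T\le1.$$

There are only $M$ of these numbers. So we can find $\tau\in\{1,\Gamma^{-1},\dots,\Gamma^{-M}\}$ such that none lies strictly between $\tau/\Gamma$ and $\tau$. Call $U$ *common* if $p_U\ge\tau$, and *rare* if $p_U\le\tau/\Gamma$. The empty set is common, supersets of rare sets are rare, and $\epsilon\le\tau/\Gamma$.

**The new functional.** Define

$$\mathbf E_1[f]=\sum_{|S|\le k}\tilde{\mathbf E}[f^S]+\eta\sum_{|S|=k+1}\tilde{\mathbf E}[f^S].$$

On polynomials of degree at most $d$, let $\mathbf E_2$ agree with $\mathbf E_1$ on common monomials and vanish on rare ones. The algorithm outputs $\mathbf E_2/\mathbf E_2[1]$.

For each original equation $x_F=0$ we have $p_F\le\epsilon$. So $F$ is rare, and $\mathbf E_2$ respects that equation. It remains to show that $\mathbf E_2[g^2\hat q]\ge0$ whenever $\hat q\in\{1,\hat q_1,\hat q_2,\dots\}$ and $2\deg g+\deg\hat q\le d$.

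Deleting the rare monomials of $g$ does not change $\mathbf E_2[g^2\hat q]$, so assume there are none. Put

$$W=\sum_Tg_T^2\,p_T\ \ge\ \tau\|g\|_2^2.$$

For rare $U$ we have $0\le\mathbf E_1[x_U]\le M\tau/\Gamma$. Also $\|g^2\hat q\|_1\le QM\|g\|_2^2$. Hence

$$\big|\mathbf E_1[g^2\hat q]-\mathbf E_2[g^2\hat q]\big|\le\frac{QM^2}{\Gamma}W,\qquad M\epsilon\|g\|_2^2\le\frac{M}{\Gamma}W.$$

By the choice of $\Gamma$, these two errors total at most $\eta W/(2M^5)$. So it suffices to prove

$$\mathbf E_1[g^2\hat q]\ \ge\ \frac{\eta}{2M^5}W-M\epsilon\|g\|_2^2. \tag{9}$$

I'll use the following two estimates. The first comes from summing Lemma 5 over $T$, and the second is Cauchy–Schwarz:

$$W\le M^4\sum_{|S|\le r}\tilde{\mathbf E}[(g^S)^2]\quad(\deg g\le r\le d),\qquad\tilde{\mathbf E}[(g^S)^2]\le MW. \tag{10}$$

**Case 1: $\hat q=1$.** Here $\deg g\le k+1$, so (10) gives $\mathbf E_1[g^2]\ge\eta W/M^4$. This implies (9).

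**Case 2: $\hat q=q+(k+\delta)\lambda$, with $\lambda=\lambda(q)\ge1$.** Here $\deg g\le k$. By the definition of $\lambda$, the polynomial $q^S-q+|S|\lambda$ is a nonnegative combination of $1$, $x_U$ and $1-x_U$, over monomials $x_U$ of $q$. Each of these, multiplied by $(g^S)^2$, is the square of a polynomial of degree at most $d$. Since $\|g^S\|_2\le\|g\|_2$, we get

$$\tilde{\mathbf E}[(g^2\hat q)^S]\ge(k+\delta-|S|)\,\lambda\,\tilde{\mathbf E}[(g^S)^2]-\epsilon\|g\|_2^2.$$

The factor $k+\delta-|S|$ is at least $\delta$ when $|S|\le k$, and at least $-1$ when $|S|=k+1$. Summing and using both parts of (10),

$$\mathbf E_1[g^2\hat q]\ge\lambda\Big(\frac{\delta}{M^4}-\eta M^2\Big)W-M\epsilon\|g\|_2^2=\frac{\lambda\delta}{2M^4}W-M\epsilon\|g\|_2^2.$$

This implies (9).

**Case 3: $\hat q=q=b-\sum_{U\ne\emptyset}a_Ux_U$, with integers $a_U\ge0$.** Again $\deg g\le k$, but now there is no slack. Write $q(T)$ for the value of $q$ at the indicator vector of $T$. For each monomial $x_T$ of $g$,

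$$x_Tq\equiv q(T)\,x_T-\sum_{U\not\subseteq T}a_U\,x_{T\cup U}. \tag{11}$$

The left side has $\tilde{\mathbf E}$-value at least $-\epsilon$, and $p_T>\epsilon$. So the integer $q(T)$ is nonnegative.

If $q(T)=0$, then every $T\cup U$ appearing in (11) has $p_{T\cup U}\le\epsilon$ and is rare. In that event, deleting $x_T$ from $g$ does not change $\mathbf E_2[g^2q]$. So we may also assume, from the start, that $q(T)\ge1$ for every monomial of $g$.

On the span of those monomials, define the PSD forms

$$B(h)=\tilde{\mathbf E}[h^2q]+\epsilon\|h\|_2^2,\qquad B_U(h)=a_U\,\tilde{\mathbf E}[h^2x_U].$$

Put $Z_S=\tilde{\mathbf E}[(g^2q)^S]+\epsilon\|g\|_2^2$ and $Z=\sum_{|S|\le k+1}Z_S$. Since $q^S=q+\sum_{U\cap S\ne\emptyset}a_Ux_U$,

$$Z_S\ \ge\ B(g^S)+\sum_{U\cap S\ne\emptyset}B_U(g^S)\ \ge\ 0. \tag{12}$$

On the other hand, (11) and $q(T)\ge1$ give

$$g_T^2\,p_T\le B(g_Tx_T)+\sum_{U\not\subseteq T}B_U(g_Tx_T). \tag{13}$$

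The first term is at most $M^3Z$, by Lemma 5 and (12). For each other term, pick $i\in U\setminus T$. The polynomial $g^{\{i\}}$ still contains the term $g_Tx_T$, so Lemma 5 and (12) give

$$B_U(g_Tx_T)\le M^3\sum_{|S|\le k}B_U(g^{S\cup\{i\}})\le2M^3Z.$$

There are at most $M$ terms on the right of (13), and at most $M$ sets $T$. Thus $W\le2M^5Z$. Finally, $\mathbf E_1[g^2q]\ge\eta Z-M\epsilon\|g\|_2^2$, which gives (9). ◀

To answer the Question, apply Theorem 6 to (IS$_{A+k+\delta}$), with the size constraint scaled by $1/\delta$ to make it integral. The loosened system is exactly (IS$_A$).

### 4.2 Keeping the degree

If we are willing to loosen *every* constraint other than Booleanness, the degree need not double. In this subsection the variables take values $\pm1$, and coefficients refer to that basis. Put

$$\mu(q)=2\max_i\sum_{U\ni i}|q_U|.$$

▶ **Theorem 7.** *Given the equations $x_i^2=1$, nonconstant integer inequalities $q_j\ge0$ of degree at most $d$, and a positive integer $1/\delta$, one can find in time $\mathrm{poly}(N,\log\frac1\delta)$ either a degree-$d$ refutation, or a degree-$d$ pseudoexpectation for the inequalities $q_j+(k+\delta)\mu(q_j)\ge0$.*

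**Proof.** Lemma 4 holds here with the identity $2(1\pm x_Vx_W)\equiv(x_V\pm x_W)^2$ in place of (2). Run it with $\epsilon=\delta/M^5$, and suppose it returns $\tilde{\mathbf E}$.

Let $g^S$ now mean $g$ with the variables in $S$ negated. Lemma 5 still holds, because replacing $(-1)^{|V|}$ by $(-2)^{|V|}$ in (8) gives the matrix $(-1)^{|S\cap T|}$.

Put $\mathbf E_1[f]=\sum_{|S|\le k}\tilde{\mathbf E}[f^S]$, which is nonnegative on squares. Fix a constraint $q$, write $\mu=\mu(q)\ge1$, and let $2\deg g+\deg q\le d$. The identity above gives $\tilde{\mathbf E}[(g^S)^2(1\pm x_U)]\ge0$ for every monomial $x_U$ of $q$. Since $\|q^S-q\|_1\le k\mu$ for $|S|\le k$,

$$\mathbf E_1\big[g^2(q+(k+\delta)\mu)\big]\ge\delta\sum_{|S|\le k}\tilde{\mathbf E}[(g^S)^2]-M\epsilon\|g\|_2^2.$$

Now $\deg g\le k$ and $\tilde{\mathbf E}[x_T^2]=1$. So by Lemma 5, the right side is at least $(\delta/M^4-M\epsilon)\|g\|_2^2=0$. Output $\mathbf E_1/\mathbf E_1[1]$. ◀

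For example, take Balanced Separator on a graph of maximum degree $\Delta$. Suppose degree-$d$ SOS refutes the existence of a cut with $|\sum_ix_i|\le n/3+d$ and at most $\theta+d\Delta/2$ edges, for an integer $\theta$. Then in time $n^{O(d)}$ we can find a degree-$d$ refutation of a cut with $|\sum_ix_i|\le n/3$ and at most $\theta$ edges.

## 5 Conclusion

Suppose you have shown that a Boolean system has a degree-$d$ SOS refutation. If your argument survives loosening each inequality $q\ge0$ by $\frac d2\lambda(q)$, then you have a polynomial-time algorithm, with no need to inspect the coefficients of your proof. If it survives only $(\frac d2-1)\lambda(q)$, there may be no short refutation to find, even for Independent Set.

These algorithms do not decide whether a given system has a degree-$d$ refutation, and two smaller questions remain. Can Theorem 6 keep the degree at $d$ while leaving packing constraints untouched? And what is the exact threshold for Max-Cut or Balanced Separator, where Theorem 7 gives only an upper bound?

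## References

1. A. Bortolotti, M. Mastrolilli, and L. F. Vargas. On the degree automatability of sum-of-squares proofs. arXiv:2504.17756, 2025.
2. U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.
3. D. H. Gottlieb. A certain class of incidence matrices. *Proceedings of the AMS*, 17:1233–1237, 1966.
4. S. Gribling, S. Polak, and L. Slot. A note on the computational complexity of the moment-SOS hierarchy for polynomial optimization. In *ISSAC*, 2023.
5. D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10(2):139–154, 2001.
6. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
7. T. Hakoniemi. Monomial-size vs. bit-complexity in Sums-of-Squares and Polynomial Calculus. In *LICS*, 2021. arXiv:2105.07525.
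8. T. Lee, A. Prakash, R. de Wolf, and H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. In *CCC*, 2016.
9. M. Mastrolilli. Vanishing ideals and the computational tractability of sum-of-squares over Boolean domains. arXiv:2609.37929, 2026.
10. R. O'Donnell. SOS is not obviously automatizable, even approximately. In *ITCS*, 2017.
11. A. Potechin. Sum of squares lower bounds from symmetry and a good story. In *ITCS*, 2019.
12. N. Benedetto Proença, K. I. Encz, and M. Mastrolilli. Robust approximation and the arity barrier at width two. arXiv:2609.37417, 2026.
13. P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of Unique Games. In *FOCS*, 2009.
14. P. Raghavendra and B. Weitz. On the bit complexity of sum-of-squares proofs. In *ICALP*, 2017. arXiv:1702.05139.
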